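# Facets of the corner polyhedron can fail where the inequalities they dominate succeed

Claude

*Autonomous unpublished manuscript*

**Abstract**

A cutting plane method that works from the optimal tableau adds inequalities valid for the corner polyhedron of an optimal basis. We show that insisting on minimal inequalities can make such a method fail, even if it adds every facet. We assume that a cut is discarded only when this leaves the current bound unchanged. On a bounded program with one binary variable the bounds then converge to a wrong value, and on pure integer programs with four variables exponentially many iterations are needed. Suppose instead that the method may add dominated inequalities, violated or not, and may choose among optimal bases. Then on every feasible bounded rational program with a fixed number of integer variables, the bound can be brought within ε of the optimum in a number of iterations polynomial in the input size and log(1/ε).

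**Keywords:** integer programming, cutting plane algorithm, corner polyhedron, intersection cut, minimal inequality

We study cutting plane methods for the program

$$
\min\{cx:\ Ax\ge b,\ \ x_j\in\mathbb Z \text{ for } j=1,\dots,p\}, \tag{1}
$$

where $1\le p\le n$, the data are rational, $c\neq0$, and $P=\{x\in\mathbb R^n: Ax\ge b\}$ is a nonempty polytope. Points of $\mathbb Z^p\times\mathbb R^{n-p}$ are called *mixed integer*.

A *basis* $B$ of a system of inequalities consists of $n$ of them that are linearly independent. Their slacks $s_1,\dots,s_n$ are the nonbasic variables of the tableau. The basic solution is the point $s=0$, and $P(B)$ is the cone $s\ge0$. The basis is *optimal* if its basic solution satisfies the whole system and minimizes $cx$ over $P(B)$. Gomory's *corner polyhedron* [9], denoted by $\mathrm{corner}(B)$, is the convex hull of the mixed integer points of $P(B)$.

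When $\mathrm{corner}(B)$ is nonempty, its nontrivial valid inequalities have the form $\sum_j\gamma_js_j\ge1$ with $\gamma\ge0$. Such an inequality is *minimal* if no coefficient can be decreased without losing validity. Conforti, Cornuéjols and Zambelli [5] proved that every nontrivial facet is minimal, and that every rational minimal inequality is an intersection cut in the sense of Balas [1].

Minimal inequalities suffice to describe one corner polyhedron. We ask whether they suffice for an algorithm, in which each cut also determines the next corner.

A *tableau method* starts from the system $Ax\ge b$. Its *bound* is the minimum of $cx$ over the current system, taken to be $+\infty$ if the system is infeasible. An iteration has three steps.

(i) Stop if the system is infeasible. Otherwise choose an optimal basis $B$, and stop if its basic solution is mixed integer.

(ii) Discard any set of previously added inequalities whose removal leaves the bound unchanged.

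(iii) Add finitely many inequalities that are valid for $\mathrm{corner}(B)$.

The method is *minimal* if step (iii) always adds at least one inequality, and adds only nontrivial minimal ones. Adding one facet chosen by any rule is a minimal method. So is adding all the nontrivial facets of $\mathrm{corner}(B)$.

Theorem 3 gives a program with one binary variable on which no minimal method converges to the optimal value. Theorem 4 gives pure integer programs with four variables on which every minimal method takes exponentially many iterations. In both cases the optimal basis and the minimal inequality are unique at each iteration, so the selection rule is irrelevant.

Theorem 9 and Corollary 10 show that the difficulty comes from minimality. For fixed $p$, some tableau method closes the gap to within $\varepsilon$ in polynomially many iterations. It uses the freedom to choose among optimal bases, and some inequalities that it adds are not violated by the current basic solution. The degree of the polynomial depends on $p$.

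Gomory [8] proved finite convergence of his mixed integer cuts under a lexicographic rule when the objective is integer valued. Without this hypothesis, split cuts need not reach the optimum in finitely many rounds [7]. Owen and Mehrotra [12] showed, with general integer variables, that simple disjunctive cuts at optimal vertices can converge to a wrong point. They obtained convergence by also cutting at nonoptimal vertices. Slow examples are known for Gomory's fractional cuts [10], and for his mixed integer cuts with a fixed lexicographic order [16]. These lower bounds concern particular cuts, whereas ours allow the entire corner polyhedron.

On the positive side, Basu, Conforti, Di Summa and Jiang [2] gave a polynomial split cut algorithm in the plane. Bhardwaj and Narayanan [3] constructed polynomial split proofs for pure integer programs in fixed dimension, with cuts that are not tied to an optimal vertex. For cuts that remove optimal vertices they obtained a pseudopolynomial bound, for fixed $p$ and an integer objective. Our cuts come from optimal bases, but they need not be split cuts. Related phenomena have also been observed: a cut can enlarge a branch-and-bound tree [14], and dual degeneracy can be exploited in a pure cutting plane method [15].

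Two observations will be used in both examples.

**Remark 1.** *Let $\sum_j\gamma_js_j\ge1$ be valid for $\mathrm{corner}(B)$, with $0\ne\gamma\ge0$. Suppose that the point $s=e_j/\gamma_j$ is mixed integer whenever $\gamma_j>0$. Then this is the only nontrivial minimal inequality. Indeed, evaluating any valid inequality $\sum_j\gamma'_js_j\ge1$ at these points gives $\gamma'\ge\gamma$.*

**Remark 2.** *Suppose that a basic solution satisfies all inequalities outside its basis $B$ strictly, and that $cx$ is a constant plus a combination of the slacks of $B$ with positive coefficients. Then $B$ is the only optimal basis. No member of $B$ can be discarded in step (ii), since its removal would open an improving edge.*

Let $\theta=3/4$ and let $N$ be a positive integer. Our first program has a binary variable $x$ and continuous variables $y,v_0,\dots,v_3$. Indices of $v$ are taken modulo 4.

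$$
\begin{array}{rll}
\min & y\\
& v_i\le\theta v_{i+1}+96x, & i=0,\dots,3,\\
& v_i\le\theta^2v_{i+2}+24(1-x), & i=0,\dots,3,\\
& \sum_i v_i\le111,\quad 3y\ge N\,(3-\sum_i v_i),\\
& y\ge-v_0,\quad y\ge-\theta v_1,\\
& y\le N,\quad v\ge0,\quad 0\le x\le1,\quad x\in\mathbb Z.
\end{array}\tag{2}
$$

**Theorem 3.** *The optimal value of (2) is $N$. Every minimal method runs forever on (2), and its bound after $t$ iterations is $-27(3/4)^t$.*

*Proof.* If $x=0$, the first group of constraints gives $v_i\le\theta^4v_i$. If $x=1$, the second group gives the same. Hence $v=0$ at every feasible point, and the optimal value is $N$.

Let $F_l$ denote the inequality $y\ge-\theta^lv_l$. We show by induction that, after $t$ iterations, the system contains $F_t$ and $F_{t+1}$, and that every added inequality is some $F_l$ with $l\le t+1$. This holds for $t=0$.

Put $\zeta=-y/\theta^t$. Up to positive factors, the following are slacks of six inequalities of the system:

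$$
\begin{array}{ll}
s_1=v_t-\zeta, & s_2=\theta v_{t+1}-\zeta,\\
s_3=\theta^2v_{t+2}+72x-\theta v_{t+1},\qquad & s_4=\theta^2v_{t+2}+24(1-x)-v_t,\\
s_5=\theta^2v_{t+3}+24(1-x)-v_{t+1}, & s_6=111-\sum_i v_i .
\end{array}
$$

Substitution gives the identities

$$
x=\tfrac14+\tfrac1{96}(s_2+s_3-s_1-s_4), \tag{3}
$$

$$
175(27-\zeta)=51s_1+124s_2+24s_3+24s_4+48s_5+27s_6. \tag{4}
$$

The six slacks determine $x$ and $\zeta$, and then $v$. So they form a basis $B$, with basic solution

$$
x=\tfrac14,\qquad (v_t,v_{t+1},v_{t+2},v_{t+3})=(27,36,16,32),\qquad y=-27\theta^t .
$$

Every other inequality is strict at this point. For the first two groups of (2), this amounts to

$$
27<51,\qquad 16<48,\qquad 32<44\tfrac14,\qquad 16<33\tfrac3{16},\qquad 32<38\tfrac14 .
$$

For $F_l$ with $l<t$, it follows because $32\theta^{-1}$, $16\theta^{-2}$, $36\theta^{-3}$ and $27\theta^{-4}$ all exceed 27. The remaining constraints are immediate. By (4) and Remark 2, $B$ is the only optimal basis, the bound is $-27\theta^t$, and $F_{t+1}$ is not discarded.

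By (3), $x\ge1$ forces $s_2+s_3\ge72$, and $x\le0$ forces $s_1+s_4\ge24$. Therefore

$$
\frac{s_2+s_3}{72}+\frac{s_1+s_4}{24}\ge1 \tag{5}
$$

is valid for $\mathrm{corner}(B)$. Each of the four corresponding rays meets the boundary of (5) at a point with $x\in\{0,1\}$. By Remark 1, (5) is the only nontrivial minimal inequality.

Let $W=\theta^2v_{t+2}-\zeta$. Then $s_2+s_3=W+72x$ and $s_1+s_4=W+24(1-x)$, so the left-hand side of (5) equals $1+W/18$. Thus (5) is $F_{t+2}$, which completes the induction. □

Inequality (5) is the Gomory mixed integer cut from the row (3). So these cuts close an arbitrarily small fraction of the gap of (2) as $N$ grows, although a single branching on $x$ solves the program.

Our second program is pure integer. It is designed so that the cuts imitate slowly converging bound propagation, a phenomenon studied in [4]. For an integer $N\ge2$, consider

$$
\begin{array}{rl}
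\min & x_1+x_2+x_3+Ny\\
& w_1:=3x_1-x_2-2x_3-(1-y)\ge0,\\
& w_2:=3x_2-x_3-2x_1+(1-y)\ge0,\\
& w_3:=3x_3-x_1-2x_2+2(1-y)\ge0,\\
& 0\le x_i\le N,\quad 0\le y\le1,\quad (x,y)\in\mathbb Z^4 .
\end{array}\tag{6}
$$

Its encoding length is $O(\log N)$.

**Theorem 4.** *The optimal value of (6) is $N$. For $t=0,\dots,N-1$, the bound of every minimal method after $t$ iterations is $t+\frac13$.*

*Proof.* Indices are taken modulo 3. Let $h^0=0$ and $h^{t+1}=h^t+e_i$, where $i\equiv t+1$. At the point $(x,y)=(h^t,0)$ we have $(w_i,w_{i+1},w_{i+2})=(-1,1,2)$. This is clear for $t=0$, and adding $e_i$ turns the triple into $(2,-1,1)$, which is the same statement for $t+1$.

Fix $t\le N-1$ and put $s_j=x_j-h^t_j(1-y)$. Since the $w_j$ are linear in $(x,1-y)$,

$$
3s_i=1-y+w_i+s_{i+1}+2s_{i+2}. \tag{7}
$$

Assume inductively that, after $t$ iterations, the system contains $s_{i+1}\ge0$ and $s_{i+2}\ge0$, and that every added inequality has the form $x_j\ge\kappa(1-y)$ with $\kappa\le h^t_j$. This holds for $t=0$.

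Let $B$ be the basis with slacks $w_i,s_{i+1},s_{i+2},y$. Its basic solution is $x=h^t+e_i/3$, $y=0$. There $w_{i+1}=1/3$ and $w_{i+2}=5/3$, and all other inequalities outside $B$ are strict as well. By (7), the objective equals

$$
t+\tfrac13+\tfrac13w_i+\tfrac43s_{i+1}+\tfrac53s_{i+2}+\left(N-t-\tfrac13\right)y .
$$

Hence Remark 2 applies, and the bound is $t+\frac13$.

By (7), the integer points of $P(B)$ correspond to the nonnegative integer solutions of

$$
w_i+s_{i+1}+2s_{i+2}+2y\equiv2\pmod 3 .
$$

So $w_i+s_{i+1}+2s_{i+2}+2y\ge2$ is valid, and each of the four rays meets its boundary at an integer point. By Remark 1, it is the only nontrivial minimal inequality. By (7) it reads $s_i\ge1-y$, that is, $x_i\ge h_i^{t+1}(1-y)$. The inequality $s_{i+2}\ge0$ is not discarded, so the induction continues.

The valid inequalities $x_j\ge h^N_j(1-y)$ show that the objective is at least $N$ at every feasible point. This value is attained at $x=0$, $y=1$. □

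If $y$ is fixed at 0 and the upper bounds are removed, the same proof gives an infeasible system in three integer variables on which every minimal method runs forever.

**Remark 5.** *Three cuts solve (6) for every $N\ge2$ if the first one is dominated. Each of the three is violated by the current basic solution.*

Indeed, in place of the first facet $x_1\ge1-y$, add the weaker cut $x_1+x_2+x_3\ge1-y$. The vertex $(\frac47,\frac17,\frac27,0)$ becomes optimal, with $w_1$, $w_2$, $y$ and the new slack nonbasic. Since $3w_1+w_2=7(x_1-x_3)-2(1-y)$, the cut $x_1-x_3\ge1-y$ is valid for its corner.

The next optimum is $(1,\frac13,0,0)$, with $w_2$, $x_3$, $y$ and the last slack nonbasic. This cone implies $3(x_2-x_3)\ge1-y$, so $x_2-x_3\ge1-y$ is valid for its corner. The last two cuts and $w_3\ge0$ force $y=1$.

The weak cut helps because it creates a large optimal face, on which the next basis can be chosen. We now use this idea for a general program (1).

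Fix $p$. Let $z_0=\min\{cx:x\in P\}$, and let $\bar z\ge z_0$ be a rational number smaller than the optimal value of (1), which may be $+\infty$. Put

$$
Q=\{x\in P:cx\le\bar z\},\qquad S(z)=\{x\in P:cx=z\}.
$$

Let $L$ be the encoding length of $A,b,c,\bar z$. The notation $O(1)$ refers to quantities bounded in terms of $p$, and "polynomial" means polynomial in $L$. Vertices, optimal values and basic multipliers of linear programs of polynomial size have polynomial size [13, Chapter 10]. Lemmas 7 and 8 compose only $O(1)$ such computations, so their numbers have polynomial size.

We call $cx\ge z$ the *floor*. A method is *at level $z$* if its system consists of $Ax\ge b$ and this floor, and $S(z)\ne\emptyset$. A basis that contains the floor is optimal as soon as its basic solution satisfies the system.

We identify an affine function $h$ with the inequality $h\ge0$. A *weakening* of $h$ is a function $\alpha h+r$ with $\alpha>0$ and $r\ge0$. A *plan* at level $z$ consists of steps $(x^j,B_j,h_j)$, $j=1,\dots,T$, and a finite set $J$ of weakenings of $h_1,\dots,h_T$, subject to two conditions.

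(P1) The basis $B_j$ contains the floor. Its other members are inequalities of $Ax\ge b$ and weakenings of $h_1,\dots,h_{j-1}$. Its basic solution is $x^j\in S(z)$, and $h_j$ is valid for $\mathrm{corner}(B_j)$.

(P2) A weakening of $h_j$ that belongs to $B_l$ is nonnegative at $x^{j+1},\dots,x^{l-1}$. One that belongs to $J$ is nonnegative at $x^{j+1},\dots,x^T$.

The *value* of the plan is $\min\{cx: x\in P,\ cx\ge z,\ h(x)\ge0\text{ for }h\in J\}$.

**Lemma 6.** *Given a plan at level $z$ with $T$ steps and value at least $z'>z$, a tableau method at level $z$ can either stop or reach level $z'$ within $T+2$ iterations.*

*Proof.* If the value is finite, add a common constant $r\ge0$ to the members of $J$. The value is a continuous function of $r$ and equals $z$ for large $r$. So we may assume that it is exactly $z'$. Condition (P2) is preserved.

In iteration $j\le T$, choose $B_j$. Discard the added inequalities, other than the floor, that occur neither in a later basis nor in $J$. Then add the weakenings of $h_j$ that do occur there. By (P1) and (P2), $x^j$ satisfies the system at the start of iteration $j$. Hence $B_j$ is optimal and the bound is $z$. Since the floor is kept, step (ii) is respected.

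After iteration $T$ the system is infeasible or has bound $z'$. In the latter case, $cx\ge z'$ is valid for the cone of any optimal basis. One iteration adds it, and another discards all other added inequalities. □

Our plans are guided by a fixed tree. We use the flatness theorem in Lenstra's algorithmic form [11]. There is a constant $\omega=\omega(p)$ such that, given a rational polytope without mixed integer points, one can find in polynomial time a primitive vector $u\in\mathbb Z^p\times\{0\}$ for which $ux$ varies by at most $\omega$ on the polytope.

The root of the tree is $Q$. A node at depth $i$ is a nonempty set $M=Q\cap E_M$, where

$$
E_M=\{x:u_1x=k_1,\dots,u_ix=k_i\},
$$

the $k_l$ are integers, and $u_1,\dots,u_i$ are part of a basis of $\mathbb Z^p\times\{0\}$. Applying the flatness theorem inside $E_M$ gives a further basis vector $u_M$ such that $u_Mx$ varies by at most $\omega$ on $M$. The children of $M$ are the nonempty sets $M\cap\{u_Mx=k\}$ with $k\in\mathbb Z$.

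Since $Q$ has no mixed integer point, the depth is at most $p-1$. Thus the tree has $O(1)$ nodes. Let $I_M$ be the set of integers within distance 1 of the range of $u_Mx$ on $M$.

The next lemma gives a small advance from any level. Its first part is the lifting argument of Cook, Coullard and Turán [6].

**Lemma 7.** *There is a rational $\eta>0$ of polynomial size with the following property. For every $z\le\bar z$ with $S(z)\neq\emptyset$, there is a plan at level $z$ with $O(1)$ steps and value at least $z+\eta$.*

*Proof.* Call an affine function *integral* if it has integer coefficients and constant term and involves only $x_1,\dots,x_p$. We first find integral functions $q_1,\dots,q_T$, with $T=O(1)$, such that

- $q_j>-1$ on $Q\cap\{q_l\ge0,\ l<j\}$ for each $j$;
- $Q\cap\{q_l\ge0,\ l\le T\}=\emptyset$.

Traverse the tree depth first, and let $R$ be $Q$ intersected with the inequalities found so far. At a node $M$ we have an integral function $q$, nonnegative on $R$, whose zero set in $R$ is $R\cap E_M$. At the root, $q=0$.

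Suppose that $u_Mx>k$ on $R\cap E_M$, as is true for the least $k\in I_M$. By considering the vertices of $R$, we find a positive integer $K$ of polynomial size with $u_Mx-k+Kq>0$ on $R$. Append $q'=u_Mx-k-1+Kq$ to the list. On the new $R$, the zero set of $q+q'$ is $R\cap E_M\cap\{u_Mx=k+1\}$. If this set is nonempty, a recursive call makes it empty. Then $u_Mx>k+1$ on $R\cap E_M$, and we repeat until $R\cap E_M=\emptyset$.

Choose $\delta\in(0,1]$, of polynomial size, so small that

$$
q_j\ge-1+\delta\quad\text{on }\ Q\cap\{q_l\ge-(T+1)\delta,\ l<j\}
$$

for every $j$, and that $Q\cap\{q_l\ge-(T+1)\delta,\ l\le T\}=\emptyset$. This is possible because the least uniform relaxation that destroys one of the two properties above is the positive optimal value of a linear program.

Put $G_j=S(z)\cap\{q_l\ge-j\delta,\ l<j\}$. Then $G_1\ne\emptyset$ and $G_{T+1}=\emptyset$. Let $j^*$ be the first index with $G_{j^*+1}=\emptyset$. For $j\le j^*$ we construct a cut of the form $h_j=q_j+\lambda_j(cx-z)$.

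Minimize $q_j$ over $G_j$, described by $Ax\ge b$, $cx=z$ and $h_l+j\delta\ge0$ for $l<j$. Let $B_j$ be an optimal basis of this linear program that contains the floor. By duality, $P(B_j)$ satisfies

$$
q_j+\lambda(cx-z)\ge-1+\delta
$$

for some $\lambda\ge0$. At a mixed integer point of $P(B_j)$ with $q_j=-d\le-1$, this gives $\lambda(cx-z)\ge d-1+\delta\ge\delta d$. So $h_j$ is valid with $\lambda_j=\lambda/\delta$. The multipliers depend only on the linear parts of the inequalities in $B_j$. Hence the size of $\lambda_j$ has a polynomial bound independent of $z$.

Take $J=\{h_l+j^*\delta:l\le j^*\}$. The constants $j\delta$ increase with $j$, so (P2) holds.

Let $x\in P$ satisfy the floor and $J$. By the sensitivity theorem [13, Theorem 10.5], some $x'\in S(z)$ lies within distance $H(cx-z)$ of $x$, where $H$ has polynomial size and is independent of $z$. Since $G_{j^*+1}=\emptyset$, some $l\le j^*$ has $q_l(x')<-(j^*+1)\delta$. On the other hand, $q_l(x)\ge-j^*\delta-\lambda_l(cx-z)$. Therefore

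$$
\delta<(\lambda_l+H\|\nabla q_l\|)(cx-z),
$$

which gives the required $\eta$. □

The advance $\eta$ may be exponentially small. We next show that a much longer advance is possible wherever the nodes of the tree vary slowly with the level. For a node $M$ and $k\in I_M$, define the convex function

$$
m_{M,k}(z)=\min\{|u_Mx-k|:\ x\in M,\ cx=z\},
$$

with value $+\infty$ when the set is empty. For $\tau>0$, call the pair $(z,\tau)$ *regular* if

$$
m_{M,k}(z-\tau)\le2\,m_{M,k}(z)\qquad\text{for all nodes }M\text{ and all }k\in I_M. \tag{8}
$$

**Lemma 8.** *Let $z\le\bar z$ and $\tau>0$ range over rationals whose size is at most a given polynomial. There is a polynomially bounded $\Lambda\ge1$ such that, if $S(z)\ne\emptyset$ and $(z,\tau)$ is regular, there is a plan at level $z$ with $O(1)$ steps and value at least $z+\tau/\Lambda$.*

*Proof.* Put $t=(cx-z)/\tau$. For a set $M$, write $M_0$ and $M_{-1}$ for its sections at $t=0$ and $t=-1$. By (8), a node with $M_0\neq\emptyset$ also has $M_{-1}\ne\emptyset$. In particular, $t$ is not constant on $E_M$.

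During the construction, $\Lambda\ge1$ denotes a bound on the constants obtained so far. Each step multiplies it by at most a polynomial. There are $O(1)$ steps, so it remains polynomially bounded.

Let $M$ be a node at depth $i$ with $M_0\ne\emptyset$. Cuts $g_1,\dots,g_i$ produced earlier are *guards* for $M$ if, for each $l$,

$$
g_l=u_lx-k_l+\lambda_lt\quad\text{on }\{u_1x=k_1,\dots,u_{l-1}x=k_{l-1}\},\qquad 0\le\lambda_l\le\Lambda .
$$

Then $g_l=\lambda_lt$ on $E_M$. The equations $t=g_1=\dots=g_i=0$ are linearly independent and define $E_M\cap\{t=0\}$.

*(I) A mixed integer point outside $E_M$ with $t\ge0$ and $g_1,\dots,g_i\ge0$ satisfies $\sum_lg_l+\Lambda t\ge1$.*

Indeed, take the first $l$ with $u_lx\ne k_l$. If $u_lx\ge k_l+1$, then $g_l\ge1$. If $u_lx\le k_l-1$, then $\lambda_lt\ge1$. This proves (I).

A *refutation* of $M$ is a finite set $J$ of weakenings of cuts produced so far, with three properties.

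(R1) At each point of $M_0$, some $h\in J$ is less than $-1$.

(R2) At some point $x^-\in M_{-1}$, every $h\in J$ is at least $-\Lambda$.

(R3) Each $h\in J$ is nonnegative at the basic solutions of all steps taken since its cut was produced.

Let $u=u_M$, $k\in I_M$ and $M'=M\cap\{ux=k\}$. Let $J$ be a refutation of $M'$ if $M'_0\neq\emptyset$, and let $J=\emptyset$ otherwise. Put

$$
R(r)=\{x\in M_0:\ h(x)+r\ge0\text{ for }h\in J\}.
$$

Suppose that $R(\frac12)\ne\emptyset$. The convex set $R(1)$ misses the hyperplane $ux=k$. Hence there is a sign $\sigma\in\{1,-1\}$ with $\sigma(ux-k)>0$ on $R(1)$.

*(II) Given guards for $M$, one step produces a cut $g'$ that equals $\sigma(ux-k)-1+\lambda't$ on $E_M$, where $\lambda'\ge0$ is at most a polynomial times $\Lambda$. The basic solution of this step minimizes $\sigma ux$ over $R(r)$ for some $r\in[\frac12,1]$.*

Let $f(r)$ be the minimum of $\sigma(ux-k)$ over $R(r)$. This function is nonincreasing, $f(\frac12)\le\omega+1$, and $f(1)$ is a positive rational of polynomial size. So there is a polynomially bounded integer $D\ge1$ with $f(\frac12)\le2^Df(1)$. Among the numbers $\frac12+\frac j{2D}$, $j=1,\dots,D$, choose $r$ such that

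$$
f\left(r-\tfrac1{2D}\right)\le2f(r). \tag{9}
$$

Write $f=f(r)$. Describe $R(r)$ by $Ax\ge b$, the inequalities $h+r\ge0$ for $h\in J$, and the equations $t=g_1=\dots=g_i=0$. Take an optimal basis $B$ for minimizing $\sigma ux$ that contains the floor and the guards. By duality there is a real $\lambda$ such that

$$
\sigma(ux-k)-f+\lambda t=s\quad\text{on }E_M, \tag{10}
$$

where $s$ is a nonnegative combination of the slacks of the other members of $B$. Let $\rho$ be the sum of the multipliers of the functions $h+r$ in $s$. On $R(r-\frac1{2D})$ we have $s\ge\rho/(2D)$. Thus (9) and (10) give $\rho\le2Df$.

We claim that $\lambda\le\Lambda'f$, where $\Lambda'=2D\Lambda$.

- If $M'_0\neq\emptyset$, evaluate (10) at the point $x^-\in M'_{-1}$ given by (R2). We get $-f-\lambda\ge-\rho\Lambda$, and the claim follows.
- If $M'_0=\emptyset$, then $J=\emptyset$ and $f=m_{M,k}(z)$. By (8), some point of $M_{-1}$ has $|ux-k|\le2f$. Since $s\ge0$ there, (10) gives $\lambda\le f$.

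Adding a nonnegative multiple of $t$ to $s$, we may assume that $\lambda=\Lambda'f$. We still have $s\ge0$ on $P(B)$. Define

$$
g'=s+f-1+\sum_{l}g_l+\Lambda't .
$$

Let $x$ be a mixed integer point of $P(B)$. We check that $g'(x)\ge0$.

- If $x\notin E_M$, this follows from (I).
- If $x\in E_M$ and $\sigma(ux-k)\ge1$, then $s+f\ge1$ by (10).
- If $x\in E_M$ and $\sigma(ux-k)\le0$, then (10) gives $\Lambda'ft\ge f$, so $\Lambda't\ge1$.

Hence $g'$ is valid for $\mathrm{corner}(B)$. On $E_M$ it has the stated form, with $\lambda'=\Lambda'(f+1)+\sum_l\lambda_l$. This proves (II).

*(III) Given guards for $M$, a refutation of $M$ is obtained in $O(1)$ steps, all with basic solutions in $M_0$.*

We use induction from the leaves of the tree. First apply (II) with $k=\lceil\min_{M_0}ux\rceil-1$. Here $J=\emptyset$ and $\sigma=1$. After increasing $k$ by one, we have $k\in I_M$ and a cut $g$ that equals $ux-k+\lambda_gt$ on $E_M$.

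Now repeat the following. If $M'_0\ne\emptyset$, then $g_1,\dots,g_i,g$ are guards for the child $M'$, and induction gives a refutation $J$ of $M'$. All the steps used have basic solutions in $M'_0$, where $g=0$. If $M'_0=\emptyset$, put $J=\emptyset$. There are three cases.

(a) No point of $R(\frac12)$ has $ux\ge k-\frac12$. Return $\{2g\}\cup\{2h:h\in J\}$. At a point of $M_0$, either $g<-\frac12$ or some $h\in J$ is less than $-\frac12$. This gives (R1).

(b) Case (a) does not hold, and $\sigma=1$. Apply (II), replace $(k,g)$ by $(k+1,g')$, and repeat. Some point of $M_0$ has $ux$ larger than the old $k$, so the new $k$ lies in $I_M$.

(c) Case (a) does not hold, and $\sigma=-1$. Apply (II). Its basic solution maximizes $ux$ over $R(r)\supseteq R(\frac12)$, so it satisfies $g+\frac12\ge0$. Return $\{5(g+\frac12),\,5g'\}$. These two functions sum to $-\frac52$ on $M_0$, which gives (R1).

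In cases (a) and (c), property (R3) holds by construction. For (R2), use the point supplied by the refutation of $M'$ if there is one, and any point of $M_{-1}$ otherwise. This works because $|ux-k|\le\omega+1$ on $M$, so $g$ and $g'$ are $O(\Lambda)$ in absolute value on $M_{-1}$. Case (b) occurs at most $|I_M|\le\omega+3$ times. This proves (III).

Apply (III) to the root, and let $J$ be the resulting refutation. The added inequalities used in our bases are guards and functions $h+r$ with $h$ in a refutation. A guard vanishes at every basic solution between its production and its use. Together with (R3), this gives (P2). So we have a plan.

Finally, let $x\in P$ satisfy $J$, with $t=t(x)\ge0$. The point $(x+tx^-)/(1+t)$ lies in $S(z)$. By (R2), every $h\in J$ is at least $-t\Lambda/(1+t)$ there. By (R1), $t>1/\Lambda$. □

**Theorem 9.** *Fix $p$. Consider a rational program (1) with $c\ne0$ and $P$ a nonempty polytope, and let $\bar z$ be a rational number smaller than its optimal value. Some tableau method obtains a bound larger than $\bar z$ after a number of iterations polynomial in the encoding length of $A,b,c,\bar z$. Its bases and inequalities can be computed in polynomial time, and only $O(1)$ added inequalities are present at any time.*

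*Proof.* We may assume $\bar z\ge z_0$. The first iteration adds the floor $cx\ge z_0$. All later levels will lie in $z_0+\eta\mathbb Z$, with $\eta$ as in Lemma 7. Hence they have polynomial size, and sizes do not accumulate from one plan to the next.

At a level $z\le\bar z$, let $\tau(z)$ be the largest $\tau\in\{\eta,2\eta,4\eta,\dots\}$ for which $(z,\tau)$ is regular. If there is none, let $\tau(z)=\eta/2$. Condition (8) at the root fails for $\tau>z-z_0$, so $\tau(z)$ takes polynomially many values. In all cases $(z,2\tau(z))$ is not regular.

If $\tau(z)\ge\Lambda\eta$, apply Lemmas 8 and 6, rounding the new level down to the grid. Otherwise apply Lemmas 7 and 6. In either case $O(1)$ iterations raise the level by at least $\tau(z)/(2\Lambda)$, unless the method stops. If it stops, its bound is the optimal value.

It remains to count the levels visited. Fix a value $\tau$ and one of the $O(1)$ functions $m=m_{M,k}$. Consider the visited levels $z$ with

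$$
\tau(z)=\tau\qquad\text{and}\qquad m(z-2\tau)>2m(z).
$$

Every visited level up to $\bar z$ belongs to one of these polynomially many classes.

Keep every $\lceil4\Lambda\rceil$-th level of the class, so that consecutive levels $z<z'$ differ by at least $2\tau$. Since $m$ is convex and $m(z'-2\tau)>m(z')$, we obtain

$$
m(z)\ge m(z'-2\tau)>2m(z').
$$

At these levels $m$ is finite. Its values are therefore nonnegative rationals of polynomial size, and they are at most $\omega+1$. Such a number can be halved only polynomially many times. So each class has polynomially many members.

The tree is computed with Lenstra's algorithm. Every other construction uses polynomially many linear programs of polynomial size. □

Lenstra's algorithm is used to select the cuts. The theorem therefore concerns the power of optimal corners, and gives no faster way of solving (1).

**Corollary 10.** *Fix $p$, and consider rational programs (1) with $c\neq0$ and $P$ a nonempty polytope. There is a tableau method with the following properties.*

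*(a) If (1) is feasible and $0<\varepsilon<1$, its bound is within $\varepsilon$ of the optimal value after a number of iterations polynomial in the input size and $\log(1/\varepsilon)$.*

*(b) If moreover $c\in\mathbb Z^p\times\{0\}$, its bound equals the optimal value after polynomially many iterations.*

*(c) If (1) is infeasible, its system becomes infeasible after polynomially many iterations.*

*No minimal method satisfies (a), even for $p=1$. No minimal method satisfies (b), even for $p=n=4$.*

*Proof.* Let $z^*$ be the optimal value, which has polynomial size when it is finite. For (a), apply Theorem 9 with $\bar z=z^*-2^{-\lceil\log_2(1/\varepsilon)\rceil}$. For (c), apply it with $\bar z=\max\{cx:x\in P\}$.

For (b), take $\bar z=z^*-\frac12$. The cone of the last optimal basis satisfies $cx>z^*-1$, so $cx\ge z^*$ is valid for its corner polyhedron. One more iteration adds it.

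The last two assertions follow from Theorems 3 and 4. □
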